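# On Bounding the Risk of Imperfectly Trained QNNs: Optimal Training Data for Given Schmidt Ranks

Claude

*Autonomous unpublished manuscript*

## Abstract

Entangled training samples can determine a $d$-dimensional unitary once their Schmidt ranks add up to $d$. This guarantee applies only to a Quantum Neural Network (QNN) whose training loss is exactly zero. We ask how small the factor $\kappa$ in the guarantee "risk $\le\kappa\cdot$ loss" can be made by choosing samples of given Schmidt ranks. Let $\alpha$ be the sum of the ranks divided by $d$. We (i) prove that the optimal factor is $4/\alpha$ for $1\le\alpha\le2$ and $\alpha/(\alpha-1)$ for $\alpha\ge2$, up to terms that vanish when the ranks are small compared to $d$. In particular, training sets of the smallest possible size achieve the factor $4$ in every dimension, whereas random sets of this size have a factor of order at least $d^2$. We (ii) show that optimal training sets change their structure at $\alpha=2$. Below this point, they must place a fraction $1-\alpha/2$ of their weight on a subspace of negligible dimension. Finally, we (iii) show that the average Schmidt rank determines the optimum if samples are weighted by their ranks. For the usual unweighted loss at $\alpha=1$, the optimum is instead asymptotic to four times the ratio of the largest to the average rank.

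## 1 Introduction

A QNN learns a unitary operator by minimizing a loss on a finite set of training samples. Its quality is measured by the *risk*, the average error over all inputs. The Quantum No-Free-Lunch (QNFL) theorem [1, 2] limits the risk that can be reached with $t$ samples of Schmidt rank $r$ in dimension $d$. Mandl et al. [3] extend it to samples of varying Schmidt ranks with average $\overline r$. Zero risk becomes possible at the threshold $\overline r t=d$, and they give two requirements for reaching it. The Schmidt vectors of the samples should be linearly independent, and the samples should not split into mutually orthogonal groups.

These statements assume perfect training. For positive loss, the two requirements work against each other. If the samples are close to orthogonal, the QNN can assign wrong relative phases to them at little cost. If they overlap strongly, they are close to linearly dependent, and some directions are hardly tested. It is therefore unclear whether any training set near the threshold is useful for large $d$. The experiments in [3] give a further reason for doubt: the outliers in both loss and risk occur exactly at $\overline r t=d$.

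The closest known result is also negative. Lin and Li [4] consider hypotheses that are arbitrary quantum channels. They show that $d$ unentangled inputs admit no linear bound of the risk by the loss, and that a dimension-independent bound needs of order $d$ additional inputs. The hypotheses in the QNFL theorem, however, are unitary. To our knowledge, the optimal training set has not been determined for this case.

**Contributions:** We (i) determine the optimal factor between risk and loss for moderately entangled samples, for every value of $\overline r t/d\ge1$. The conflict between the two requirements costs only a factor of four. For example, any $d$ states with pairwise inner products $1/2$ guarantee that the risk of every hypothesis is at most four times its loss, and no $d$ states do asymptotically better. We (ii) prove that for $\overline r t<2d$, optimal samples cannot be spread evenly over the input space. Moreover, we (iii) determine the effect of varying Schmidt ranks, which turns out to depend on how the loss weights the samples.

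Section 2 introduces the setting and the research questions. Section 3 derives the optimal factor. Section 4 treats the structure of optimal samples, varying Schmidt ranks, and random samples. Section 5 discusses related work, and Section 6 concludes.

## 2 Background and Problem Statement

Section 2.1 recalls learning with entangled samples. Section 2.2 defines the quantity that we optimize, and Section 2.3 states the problem.

### 2.1 Supervised Learning with Entangled Samples

The target $U$ and the hypothesis $V$ are unitaries on $\mathcal H_X$, where $\dim\mathcal H_X=d\ge2$. A training set $S$ consists of inputs $|\psi_1\rangle,\dots,|\psi_t\rangle\in\mathcal H_X\otimes\mathcal H_R$ and their outputs $(U\otimes I)|\psi_j\rangle$. The input $|\psi_j\rangle$ has Schmidt rank at most $r_j$, where $1\le r_j\le d$. Equivalently, its reduced state $\rho_j$ on $\mathcal H_X$ has rank at most $r_j$. We write

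$$
N=\sum_{j=1}^t r_j=\overline r\,t,\qquad \alpha=\frac Nd,\qquad r_{\max}=\max_j r_j .
$$

For weights $p_j>0$ with sum one, the mean input is $\overline\rho=\sum_jp_j\rho_j$. With $W=U^\dagger V$, the loss is

$$
L(V)=1-\sum_{j}p_j\,|\langle\psi_j|W\otimes I|\psi_j\rangle|^2=\sum_jp_j\left(1-|\mathrm{Tr}[\rho_jW]|^2\right). \tag{1}
$$

The *unweighted loss* of [2, 3] has $p_j=1/t$. The *rank-weighted loss* has $p_j=r_j/N$. The two coincide for a fixed Schmidt rank. The risk is the infidelity averaged over Haar-random inputs, which equals [1–3]

$$
R_U(V)=\frac{d}{d+1}\left(1-\frac{|\mathrm{Tr}\,W|^2}{d^2}\right). \tag{2}
$$

### 2.2 Risk After Imperfect Training

> **Definition 1 (Amplification Factor).** The amplification factor $\kappa(S,p)$ is the smallest constant $\kappa$ such that
> $$R_U(V)\le\frac{d}{d+1}\,\kappa\,L(V)$$
> for all unitaries $V$. It is infinite if there is no such constant.

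The factor depends neither on $U$ nor on the training algorithm, and the guarantee holds at every value of the loss. It can be computed from the variances $\mathrm{Var}_\rho(H)=\mathrm{Tr}[\rho H^2]-\mathrm{Tr}[\rho H]^2$. For unentangled inputs, the following reduction is contained in [4, Proposition 1].

**Lemma 1.** *The factor $\kappa(S,p)$ is the smallest $\kappa$ such that, for all Hermitian $H$,*

$$
\mathrm{Var}_{I/d}(H)\le\kappa\sum_jp_j\mathrm{Var}_{\rho_j}(H). \tag{3}
$$

*Proof.* Write $W=H_1+\mathrm iH_2$ with $H_1,H_2$ Hermitian. Unitarity gives $H_1^2+H_2^2=I$. Hence every state $\rho$ satisfies

$$
1-|\mathrm{Tr}[\rho W]|^2=\mathrm{Var}_\rho(H_1)+\mathrm{Var}_\rho(H_2).
$$

By Eqs. (1) and (2), Eq. (3) therefore implies the inequality in Definition 1. Conversely, $W=e^{\mathrm i\varepsilon H}$ gives $1-|\mathrm{Tr}[\rho W]|^2=\varepsilon^2\mathrm{Var}_\rho(H)+O(\varepsilon^3)$, and Eq. (3) follows as $\varepsilon\to0$. ∎

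As in [4], the guarantee extends to noisy hypotheses that are unital channels. One decomposes each Kraus operator as above. The squares of all the Hermitian parts then again sum to $I$.

We will also use that the variance is concave in the state. For states $\sigma_i$ and probabilities $q_i$, convexity of the square gives

$$
\mathrm{Var}_{\sum_iq_i\sigma_i}(H)\ge\sum_iq_i\mathrm{Var}_{\sigma_i}(H). \tag{4}
$$

### 2.3 Problem Statement

If $N<d$, some vector is orthogonal to the supports of all $\rho_j$, and $\kappa=\infty$. We therefore assume $\alpha\ge1$. The requirements in [3] ensure that $\kappa$ is finite, but they do not control its size. This leads to the first research question: *"RQ1: What is the smallest amplification factor of a training set with given Schmidt ranks?"* We denote the infimum over inputs and weights by $\kappa^*$ and determine it in Section 3.

For arbitrary channels, the optimal inputs found in [4] satisfy $\overline\rho=I/d$. At the threshold, this condition forces the supports of the samples to be orthogonal. Thus, we ask: *"RQ2: Which structure must an optimal training set have?"* This is answered in Section 4.1.

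Finally, the QNFL bound of [3] depends on the Schmidt ranks only through their average. The third question is: *"RQ3: Does the average Schmidt rank also determine the optimal factor for the unweighted loss?"* We denote this optimum by $\kappa^{\mathrm u}$ and study it in Section 4.2.

## 3 Deriving the Optimal Factor for Moderately Entangled Samples

The answer to RQ1 is the decreasing function

$$
K(\alpha)=\begin{cases}4/\alpha,&0<\alpha\le2,\\ \alpha/(\alpha-1),&\alpha\ge2.\end{cases}
$$

**Theorem 1.** *For all $d\ge2$ and all ranks $r_1,\dots,r_t$ with $\alpha\ge1$,*

$$
\left(1-\frac{r_{\max}}d\right)K(\alpha)\;\le\;\kappa^*\;\le\;\min\left\{4,\;K(\alpha)+60\sqrt{\frac{\ln d}{d}}\right\}.
$$

*The upper bound is achieved with the rank-weighted loss. In particular, $\kappa^*=K(\alpha)+o(1)$ as $r_{\max}/d\to0$, uniformly in $\alpha$.*

Some dependence on $r_{\max}/d$ is necessary, since one maximally entangled sample has $\alpha=1$ and $\kappa=1$.

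The proof has four steps. Section 3.1 restricts Eq. (3) to errors of low rank. Section 3.2 constructs one such error for each sample and obtains the lower bound. Section 3.3 shows how a common component improves evenly spread states. Section 3.4 uses this to build the training sets.

### 3.1 Errors of Low Rank

Assume that $\kappa=\kappa(S,p)$ is finite. For an integer $1\le k<d$, define

$$
\beta=\frac{\kappa}{1-k/d},\qquad m_j=\beta d\,p_j,\qquad B_j=m_j\rho_j,\qquad M=\sum_jB_j=\beta d\,\overline\rho. \tag{5}
$$

The mean eigenvalue of $M$ is $\beta$.

**Lemma 2.** *For every $j$ and every Hermitian $H$ of rank at most $k$,*

$$
\frac{\mathrm{Tr}[B_jH]^2}{m_j}\le\mathrm{Tr}[(M-I)H^2]. \tag{6}
$$

*In particular, $M\ge I$.*

*Proof.* The Cauchy–Schwarz inequality gives $\mathrm{Tr}[H]^2\le k\,\mathrm{Tr}[H^2]$. Hence $d\,\mathrm{Var}_{I/d}(H)\ge(1-k/d)\mathrm{Tr}[H^2]$, and Eq. (3) yields

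$$
\mathrm{Tr}[H^2]\le\sum_lm_l\mathrm{Var}_{\rho_l}(H)=\mathrm{Tr}[MH^2]-\sum_l\frac{\mathrm{Tr}[B_lH]^2}{m_l}.
$$

Omitting the terms with $l\ne j$ gives Eq. (6). Applying it to rank-one projectors gives $M\ge I$. ∎

For $k=1$, the statement $M\ge I$ reads

$$
\kappa(S,p)\ge\frac{1-1/d}{d\,\lambda_{\min}(\overline\rho)}. \tag{7}
$$

### 3.2 Lower Bound for the Amplification Factor

We prove a bound that also records the effect of the weights. Define

$$
\alpha_p=\frac1d\Big(\sum_j\sqrt{p_jr_j}\Big)^2 .
$$

By Cauchy–Schwarz, $\alpha_p\le\alpha$, with equality exactly for the rank-weighted loss. The following lemma therefore implies the lower bound in Theorem 1.

**Lemma 3.** *Every training set satisfies $\kappa(S,p)\ge(1-r_{\max}/d)\,K(\alpha_p)$.*

*Proof.* We may assume $\kappa<\infty$ and $r_{\max}<d$. Use Eq. (5) with $k=r_{\max}$. We have to show $\beta\ge K(\alpha_p)$.

Fix $x>0$ and put $M_x=M-I+xI$, which is positive definite. Let $\Pi_j$ project onto the support of $M_x^{-1/2}B_jM_x^{-1/2}$. Consider the error

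$$
H=M_x^{-1/2}\,\Pi_j\,M_x^{-1/2}.
$$

It has rank at most $r_j$, and it satisfies $\mathrm{Tr}[B_jH]=\mathrm{Tr}[B_jM_x^{-1}]$ and $HM_xH=H$. The last identity gives

$$
\mathrm{Tr}[(M-I)H^2]=\mathrm{Tr}[H]-x\,\mathrm{Tr}[H^2]\le\frac{r_j}{4x},
$$

because each nonzero eigenvalue $h$ of $H$ contributes $h-xh^2\le1/(4x)$. Lemma 2 now shows $\mathrm{Tr}[B_jM_x^{-1}]\le\frac12\sqrt{m_jr_j/x}$. Summing over $j$, we obtain

$$
\frac1d\mathrm{Tr}[MM_x^{-1}]\le\frac12\sqrt{\frac{\alpha_p\beta}{x}}\qquad\text{for all }x>0. \tag{8}
$$

For $x=1$, the left-hand side equals one, so $\beta\ge4/\alpha_p$. This settles the case $\alpha_p\le2$.

Now let $\alpha_p>2$. Since $K(\alpha_p)<2$ and $M\ge I$, we may assume $1\le\beta<2$. For $0<x\le1$, the function

$$
g(s)=\frac{s}{s-1+x}=1+\frac{1-x}{s-1+x}
$$

is convex on $[1,\infty)$. By Jensen's inequality, the left-hand side of Eq. (8) is at least $g(\beta)$. Rearranging gives

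$$
4\beta x\le\alpha_p(\beta-1+x)^2 .
$$

Small values of $x$ exclude $\beta=1$. The choice $x=\beta-1$ then gives $\beta\le\alpha_p(\beta-1)$, that is, $\beta\ge\alpha_p/(\alpha_p-1)$. ∎

### 3.3 Adding a Common Component

The construction starts from unentangled states that are spread evenly over $\mathcal H_X$.

> **Definition 2 ($\theta$-Balanced States).** Unit vectors $|f_i\rangle\in\mathcal H_X$ with weights $w_i>0$ are $\theta$-balanced if $\sum_iw_i|f_i\rangle\langle f_i|=I/d$ and
> $$d\sum_iw_i\langle f_i|Y|f_i\rangle^2\le\theta\,\mathrm{Tr}[Y^2]$$
> for all traceless Hermitian $Y$.

The first condition implies the second with $\theta=1$, because $\langle f|Y|f\rangle^2\le\langle f|Y^2|f\rangle$. By Lemma 1, applied to traceless $H$, $\theta$-balanced states have $\kappa\le1/(1-\theta)$. This bound diverges as $\theta\to1$, and an orthonormal basis indeed has $\kappa=\infty$. The next lemma removes the divergence by tilting all states towards one vector $|v\rangle$.

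**Lemma 4.** *Let the $|f_i\rangle$ be $\theta$-balanced with $1/2\le\theta\le1$. Let $|v\rangle$ be a unit vector with $|\langle v|f_i\rangle|^2=1/d$ for all $i$. Define*

$$
a=\frac1{2\theta},\qquad F=aI+(1-a)\,d\,|v\rangle\langle v|,\qquad|\chi_i\rangle=F^{1/2}|f_i\rangle .
$$

*Then the $|\chi_i\rangle$ are unit vectors, and every Hermitian $H$ satisfies*

$$
\mathrm{Var}_{I/d}(H)\le4\theta\sum_iw_i\mathrm{Var}_{\chi_i}(H).
$$

*Proof.* We have $\langle f_i|F|f_i\rangle=a+(1-a)=1$ and $\sum_iw_i|\chi_i\rangle\langle\chi_i|=F/d$. Adding a multiple of $I$ to $H$ changes no variance, so we assume $\langle v|H|v\rangle=0$. Put $Y=F^{1/2}HF^{1/2}$ and $b=(1-a)d\,\langle v|H^2|v\rangle$. Then

$$
\mathrm{Tr}[FH^2]=a\,\mathrm{Tr}[H^2]+b,\qquad\mathrm{Tr}[Y^2]=a^2\,\mathrm{Tr}[H^2]+2ab,\qquad\mathrm{Tr}[Y]=a\,\mathrm{Tr}[H].
$$

Definition 2, applied to the traceless part of $Y$, gives

$$
d\sum_iw_i\langle\chi_i|H|\chi_i\rangle^2=d\sum_iw_i\langle f_i|Y|f_i\rangle^2\le\theta\,\mathrm{Tr}[Y^2]+\frac{1-\theta}d\,\mathrm{Tr}[Y]^2 .
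$$

We subtract this from $\mathrm{Tr}[FH^2]$. Since $2a\theta=1$, the terms containing $b$ cancel, and

$$
d\sum_iw_i\mathrm{Var}_{\chi_i}(H)\ge\frac a2\left(\mathrm{Tr}[H^2]-\frac{2a-1}{d}\,\mathrm{Tr}[H]^2\right)\ge\frac a2\,d\,\mathrm{Var}_{I/d}(H).
$$

The last step uses $a\le1$. Since $a/2=1/(4\theta)$, the claim follows. ∎

For $0<\theta<1/2$, we set $|\chi_i\rangle=|f_i\rangle$. In both cases,

$$
\mathrm{Var}_{I/d}(H)\le K(1/\theta)\sum_iw_i\mathrm{Var}_{\chi_i}(H). \tag{9}
$$

### 3.4 Upper Bound for the Amplification Factor

We need $N$ balanced states with $\theta\approx1/\alpha$. We use harmonic frames, whose relation to difference sets is well known [5]. For a set $D\subseteq\mathbb Z_N$ of size $d$, label an orthonormal basis of $\mathcal H_X$ by the elements of $D$. With $\omega=e^{2\pi\mathrm i/N}$, define

$$
|f_i\rangle=\frac1{\sqrt d}\sum_{u\in D}\omega^{iu}|u\rangle,\qquad w_i=\frac1N,\qquad i\in\mathbb Z_N. \tag{10}
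$$

These states average to $I/d$, and every basis vector $|u\rangle$ can serve as $|v\rangle$ in Lemma 4. Let $\lambda(D)=\max_{z\ne0}|D\cap(D+z)|$. For traceless Hermitian $Y$, Parseval's identity gives

$$
\frac dN\sum_i\langle f_i|Y|f_i\rangle^2=\frac1d\sum_{z\in\mathbb Z_N}\Big|\sum_{u'-u=z}Y_{uu'}\Big|^2\le\frac{\lambda(D)}d\,\mathrm{Tr}[Y^2].
$$

Here, the term $z=0$ vanishes, and every other inner sum has at most $\lambda(D)$ terms. Thus, the states are $\theta$-balanced with $\theta=\lambda(D)/d\le1$.

**Lemma 5.** *For all $N\ge d\ge2$, there is a set $D\subseteq\mathbb Z_N$ of size $d$ with $\lambda(D)\le d^2/N+15\sqrt{d\ln d}$.* (Appendix A gives the routine proof.)

Choose such a set, and let $|\chi_i\rangle$ be the resulting states from Section 3.3. Split the $N$ indices into groups of sizes $r_1,\dots,r_t$. Let $i(j,l)$ be the $l$-th index in group $j$. The training inputs are

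$$
|\psi_j\rangle=\frac1{\sqrt{r_j}}\sum_{l=1}^{r_j}|\chi_{i(j,l)}\rangle_X\,|l\rangle_R . \tag{11}
$$

The reduced state $\rho_j$ is the uniform mixture of the states in group $j$, so its rank is at most $r_j$. By Eq. (4),

$$
\sum_j\frac{r_j}N\mathrm{Var}_{\rho_j}(H)\ge\frac1N\sum_i\mathrm{Var}_{\chi_i}(H).
$$

Lemma 1 and Eq. (9) give $\kappa\le K(1/\theta)$ for the rank-weighted loss. On $(0,1]$, the function $\theta\mapsto K(1/\theta)$ is increasing, at most $4$, and $4$-Lipschitz. Since $\theta\le1/\alpha+15\sqrt{\ln d/d}$, this completes the proof of Theorem 1. ∎

If $D$ is a difference set, then $\theta=(d-1)/(N-1)\le1/\alpha$, and the additive error term disappears. At the threshold, the construction is especially simple.

**Corollary 1.** *Let $\overline rt=d$, and let $|\chi_1\rangle,\dots,|\chi_d\rangle$ be unit vectors with pairwise inner products $1/2$. Then the inputs in Eq. (11), with the rank-weighted loss, satisfy*

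$$
R_U(V)\le\frac{4d}{d+1}\,L(V)\qquad\text{for all }V .
$$

*No choice of inputs and weights with the same ranks allows a constant below $4(d-r_{\max})/(d+1)$.*

*Proof.* Apply Lemma 4 with $\theta=1$ to the computational basis and its uniform superposition $|v\rangle$. This gives

$$
|\chi_i\rangle=\frac1{\sqrt2}\left(|i\rangle+\frac{\sqrt{d+1}-1}{\sqrt d}\,|v\rangle\right).
$$

The Gram matrix of these states is $F$, whose off-diagonal entries are $1/2$. Any other family with this Gram matrix differs by a unitary, which does not change $\kappa$. The upper bound follows from Eq. (4) as above, and the lower bound is Lemma 3. ∎

These inputs meet both requirements of [3]. The $|\chi_i\rangle$ form a basis, and any two inputs have a positive inner product.

## 4 Effect of the Sample Structure on the Amplification Factor

Section 4.1 shows that a common component is unavoidable for $\alpha<2$. Section 4.2 treats the unweighted loss for varying Schmidt ranks. Section 4.3 compares the optimum with random samples.

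### 4.1 Necessity of a Common Component

For $\alpha<2$, our training sets have the mean input $\overline\rho=aI/d+(1-a)|v\rangle\langle v|$ with $a\approx\alpha/2$. Every asymptotically optimal training set has this form, except that $|v\rangle$ may be replaced by a small subspace.

**Theorem 2.** *Consider a sequence of weighted training sets with $r_{\max}/d\to0$, $\alpha\to\alpha_0\in[1,\infty)$, and $\kappa(S,p)\to K(\alpha_0)$. Put $a_0=\min\{1,\alpha_0/2\}$. Then there are spectral projectors $Q$ of $\overline\rho$ of rank $o(d)$ such that all eigenvalues of $\overline\rho$ outside $Q$ are uniformly $(a_0+o(1))/d$, and*

$$
\mathrm{Tr}[Q\overline\rho]\to1-a_0 .
$$

*Proof.* The limit follows from the statement about the eigenvalues, since $\mathrm{Tr}\,\overline\rho=1$.

*Case $\alpha_0\le2$.* Use Eq. (5) with $k=2r_{\max}$, so that $\beta\to4/\alpha_0$. Define

$$
T=I-2M^{-1},\qquad E_j=M^{-1/2}B_jM^{-1/2},\qquad e_j=\mathrm{Tr}[E_j].
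$$

Then $\sum_jE_j=I$ and $\sum_je_j=d$. For Hermitian $Z$ of rank at most $k$, insert $H=M^{-1/2}ZM^{-1/2}$ into Eq. (6). This gives

$$
\frac{4\,\mathrm{Tr}[E_jZ]^2}{m_j}\le4\,\mathrm{Tr}[M^{-1}Z^2]-4\,\mathrm{Tr}[M^{-1}ZM^{-1}Z]=\mathrm{Tr}[Z^2]-\mathrm{Tr}[TZTZ]. \tag{12}
$$

Let $\Pi_j$ project onto the support of $E_j$. Writing $\|\cdot\|_2$ for the Frobenius norm, put

$$
c_{j,n}=\mathrm{Tr}[\Pi_jT^n\Pi_jT^n]=\|\Pi_jT^n\Pi_j\|_2^2\ge0 .
$$

We apply Eq. (12) to $Z=\Pi_j$ and to $Z=\Pi_j+T\Pi_jT$. Both choices satisfy $\mathrm{Tr}[E_jZ]\ge e_j$. Hence

$$
\frac{4e_j^2}{m_j}\le c_{j,0}-c_{j,1},\qquad\frac{4e_j^2}{m_j}\le c_{j,0}+c_{j,1}-c_{j,2}-c_{j,3}.
$$

Adding these and using $c_{j,0}\le r_j$ gives $c_{j,2}\le2(r_j-4e_j^2/m_j)$. By Cauchy–Schwarz, $\sum_je_j^2/m_j\ge d/\beta$. Therefore,

$$
\sum_jc_{j,2}\le2d\,(\alpha-4/\beta).
$$

Since $0\le E_j\le I$, we have $\|E_j\|_2^2\le e_j$. Two more applications of Cauchy–Schwarz yield

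$$
\mathrm{Tr}[T^2]=\sum_j\mathrm{Tr}[E_j\,\Pi_jT^2\Pi_j]\le\sum_j\sqrt{e_jc_{j,2}}\le d\,\eta,\qquad\eta:=\sqrt{2(\alpha-4/\beta)}\to0 .
$$

Let $Q$ project onto the eigenspaces with $|T|>\eta^{1/3}$. Its rank is at most $\eta^{1/3}d$. Outside $Q$, the eigenvalues of $M=2(I-T)^{-1}$ are $2+o(1)$. Those of $\overline\rho=M/(\beta d)$ are thus $(\alpha_0/2+o(1))/d$.

*Case $\alpha_0>2$.* Use Eq. (5) with $k=r_{\max}$, and put $x=\beta-1$. Then $x\to1/(\alpha_0-1)\in(0,1)$ and $\beta/x\to\alpha_0$. The function $g$ from the proof of Lemma 3 satisfies the identity

$$
g(s)=g(\beta)+g'(\beta)(s-\beta)+\frac{1-x}{4x^2}\cdot\frac{(s-\beta)^2}{s-\beta+2x}.
$$

Average it over the eigenvalues $s$ of $M$. The linear term vanishes, and Eq. (8) with $\alpha_p\le\alpha$ gives

$$
\frac{1-x}{4x^2}\cdot\frac1d\sum_s\frac{(s-\beta)^2}{s-\beta+2x}\le\frac12\sqrt{\frac{\alpha\beta}x}-\frac\beta{2x}\to0 .
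$$

All summands are nonnegative, and a summand with $|s-\beta|\ge\varepsilon$ is at least $\varepsilon^2/(\varepsilon+2x)$. Hence all but $o(d)$ eigenvalues of $M$ are $\beta+o(1)$. The corresponding eigenvalues of $\overline\rho$ are $(1+o(1))/d$. ∎

At the threshold, an optimal training set thus spends half of its weight on covering the input space. The other half lies in a small subspace. In the construction of Section 3, this part acts as a phase reference shared by all samples.

### 4.2 Effect of Varying Schmidt Ranks

By Theorem 1, the average Schmidt rank determines the asymptotic optimum for the rank-weighted loss. In the unweighted loss, a sample that is responsible for many dimensions still has weight $1/t$. The following quantity measures how many dimensions a single sample has to cover.

> **Definition 3 (Load).** The load $\ell$ of the ranks $r_1,\dots,r_t$ is the smallest real number with $\sum_j\min\{r_j,\ell\}=d$.

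For a fixed Schmidt rank, $\ell=d/t$. At the threshold, $\ell=r_{\max}$.

**Theorem 3.** *For all ranks with $\overline rt\ge d$, the optimal factor for the unweighted loss satisfies*

$$
\left(1-\frac1d\right)\frac{t\ell}d\le\kappa^{\mathrm u}\le4\,\frac{t\ell}d. \tag{13}
$$

*If $\overline rt=d$, then*

$$
\left(1-\frac{r_{\max}}d\right)\frac{4r_{\max}}{\overline r}\le\kappa^{\mathrm u}\le\frac{4r_{\max}}{\overline r}. \tag{14}
$$

*Proof.* Let $J=\{j:r_j\ge\ell\}$, which is nonempty. The number $n=|J|\,\ell=d-\sum_{j\notin J}r_j$ is a positive integer.

*Lower bound in Eq. (13).* There is an $n$-dimensional subspace orthogonal to the supports of all $\rho_j$ with $j\notin J$. The weight of $\overline\rho$ on it is at most $|J|/t$. Hence $\lambda_{\min}(\overline\rho)\le|J|/(tn)=1/(t\ell)$, and Eq. (7) applies.

*Upper bounds.* Write $\mathcal H_X=\mathbb C^{d-n}\oplus\mathbb C^n$. In the first summand, take an orthonormal basis and give each vector the weight $1/d$. In the second, take $\lceil\ell\rceil|J|\ge n$ states of the form (10) in dimension $n$, and give each the weight $\ell/(d\lceil\ell\rceil)$. Together, these states average to $I/d$, so they are $1$-balanced.

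Let $|v\rangle$ have amplitude $1/\sqrt d$ on each basis vector of the first summand and amplitude $\sqrt{n/d}$ on one basis vector $|u\rangle$ of the second. Its squared overlap with each of the states is $1/d$. We can therefore apply Lemma 4 with $\theta=1$.

Now group the resulting states $|\chi_i\rangle$ as in Eq. (11). Each sample $j\notin J$ receives $r_j$ states of the first kind. Each sample $j\in J$ receives $\lceil\ell\rceil\le r_j$ states of the second kind. The weights within a group are equal, and their sum is at most $\ell/d$. By Eq. (4),

$$
\frac\ell d\sum_j\mathrm{Var}_{\rho_j}(H)\ge\sum_iw_i\mathrm{Var}_{\chi_i}(H)\ge\frac14\mathrm{Var}_{I/d}(H).
$$

This proves $\kappa^{\mathrm u}\le4t\ell/d$. At the threshold, $t\ell/d=r_{\max}/\overline r$.

*Lower bound in Eq. (14).* Choose $j$ with $r_j=r_{\max}$. The supports of the other samples span at most $d-r_{\max}$ dimensions. Let $P$ be a projector of rank $r_{\max}$ that is orthogonal to them. Its variance is at most $1/4$ in $\rho_j$ and zero in all other samples. Eq. (3) with $H=P$ gives

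$$
\frac{r_{\max}}d\left(1-\frac{r_{\max}}d\right)\le\frac{\kappa}{4t},
$$

which is the claim. ∎

The constants $1$ and $4$ in Eq. (13) cannot be improved. For a fixed Schmidt rank, $t\ell/d=1$, while $K(\alpha)$ takes every value in $(1,4]$.

The answer to RQ3 is therefore negative. For example, let $d$ be a large power of four, $t=d/2$, and $\overline r=2$. If all ranks equal two, then $\kappa^{\mathrm u}\approx4$. If one rank is raised to $\sqrt d$ and $\sqrt d-2$ others are lowered to one, the average is unchanged, but $\kappa^{\mathrm u}\approx2\sqrt d$. Weighting the samples by their ranks restores the factor $4$.

### 4.3 Effect of Random Training Samples

The first experiment in [3] draws the Schmidt vectors of each sample from an independent Haar-random basis. The Schmidt coefficients are drawn independently of these bases. At the threshold, such samples meet both requirements of [3] almost surely. Nevertheless, they are far from optimal.

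**Proposition 1.** *Let $\overline rt=d$ and $r_{\max}\le d/8$. Draw the inputs in this way and use the rank-weighted loss. For every $\delta>0$, with probability at least $1-2\delta-de^{-d/32}$,*

$$
\kappa(S,p)\ge\frac{\delta^2}{16}\,d(d-1).
$$

The proof combines Eq. (7) with known estimates for Gaussian matrices and is given in Appendix B. By Lemma 1, the loss then has a direction at the target in which its curvature is only $O(d^{-2})$ times that of the risk. This is consistent with the outliers observed in [3], although we prove nothing about the optimizer used there. Corollary 1 shows that such flat directions can be avoided without adding samples or entanglement.

## 5 Related Work

The QNFL theorems [1–3] and the minimal datasets of Yu et al. [6] assume perfect training. Yu et al. name the removal of this assumption as an open direction. Wang et al. [7] study entangled data under a finite number of measurements, and Mandl et al. [8] study how entanglement limits local improvements of the loss. In contrast, we optimize the guarantee that a given value of the loss provides.

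The closest results concern gate certification with unentangled inputs, where the hypothesis is an arbitrary channel. In our normalization, Hofmann's bound [9] gives the factor $2$ with $2d$ inputs. Sets of $d+1$ inputs are studied in [10, 11], and Zhu and Zhang [12] relate the factor of balanced ensembles to a spectral gap, which corresponds to $1-\theta$ in Definition 2. Mayer and Knill [13] obtain the factor $(N-1)/(N-d)$ for equiangular tight frames of $N$ states. Where such frames exist, this already gives our upper bound for unentangled inputs and $\alpha\ge2$.

Lin and Li [4] prove that no $N$ inputs improve on this value against arbitrary channels, for $d<N\le d^2$. They also characterize the factor of a fixed ensemble against unitary and unital errors, and they show that it can be finite for $N=d$. Theorem 1 optimizes this second quantity and includes entangled inputs. Their lower bound does not imply ours, since it allows non-unital errors. For $\alpha<2$ the two optima differ, as the following values for unentangled inputs show.

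| Number of inputs | Lower bound for arbitrary channels [4] | Achieved here for unitary or unital hypotheses |
|---|---|---|
| $d$ | $\infty$ | $4$ |
| $d+1$ | $d$ | $4(d-1)/d$ |
| $\alpha d$, $1<\alpha<2$, $d\to\infty$ | $\alpha/(\alpha-1)$ | $4/\alpha$ |
| $\alpha d$, $\alpha\ge2$, $d\to\infty$ | $\alpha/(\alpha-1)$ | $\alpha/(\alpha-1)$ |

The second row uses Eq. (10) with $N=d+1$, for which $\lambda(D)=d-1$.

Favre et al. [14] compare risks under different input distributions. Their general bound has an additive bias term, which equals $\sqrt{d\,\mathrm{Tr}[\overline\rho^2]-1}$ for pure inputs. For our optimal sets with fixed $\alpha<2$, this term is of order $\sqrt d$, and Theorem 2 shows that it must diverge for all optimal sets in this range.

A common component has a classical precedent in the design of experiments. In *queen-bee designs*, one treatment occurs in every block, and such designs can outperform evenly replicated ones when replication is low [15]. Lemma 4 applies the same idea in superposition, where the shared vector uses up no Schmidt rank.

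## 6 Conclusion

For imperfect training, linear independence and non-orthogonality of the training samples become competing quantitative requirements. We determined the best compromise for moderately entangled samples. With $\alpha=\overline rt/d$, the optimal factor between risk and loss is asymptotically $4/\alpha$ up to $\alpha=2$ and $\alpha/(\alpha-1)$ beyond. Thus, the smallest training sets permitted by the QNFL theorem can be made robust in every dimension.

Two design rules follow. Below $\alpha=2$, the samples should share a common component of weight $1-\alpha/2$. If their Schmidt ranks vary, the loss should weight them by their ranks.

Two cases are determined only up to a constant factor. The first is that of samples whose Schmidt rank is a constant fraction of $d$. The second is the unweighted loss for unequal ranks above the threshold, where Eq. (13) leaves a gap of about four. Our results also concern only the risk at a given loss. How quickly an optimizer reaches this loss on the proposed samples remains to be studied.

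## Appendix

### A Proof for Lemma 5

Put $y=5\sqrt{d\ln d}$. We have to find $D$ with $\lambda(D)\le d^2/N+3y$. Since $\lambda(D)\le d$ always holds, we may assume $y\le d$.

*Case $N\ge4d^3$.* Take $D=\{k+2dk^2:0\le k<d\}$. These integers lie in $[0,2d^3)$, so two of their differences that agree modulo $N$ are equal. A nonzero difference has the form $(k-l)(1+2d(k+l))$. Its residue modulo $2d$ determines $k-l$, and its value then determines $k+l$. Hence $\lambda(D)=1$.

*Case $N<4d^3$.* Include each $u\in\mathbb Z_N$ in a set $D'$ independently with probability $d/N$, and let $\xi_u$ be the indicator of this event. The size of $D'$ is binomial with integer mean $d$, so $d$ is a median. Thus, $|D'|\ge d$ with probability at least $1/2$.

For $z\ne0$, the sum $|D'\cap(D'+z)|=\sum_u\xi_u\xi_{u+z}$ has mean $d^2/N\le d$. Each summand shares a variable with at most two others. We can therefore split the summands into three classes, each consisting of independent Bernoulli variables. By Bernstein's inequality, the sum over one class exceeds its mean by more than $y$ with probability at most

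$$
\exp\left(-\frac{y^2}{2d+2y/3}\right)\le\exp\left(-\frac{3y^2}{8d}\right)\le d^{-9}.
$$

The union bound over all classes and all $z$ gives a failure probability of at most $3Nd^{-9}<12d^{-6}<1/2$. Hence some $D'$ has at least $d$ elements and satisfies $\lambda(D')\le d^2/N+3y$. Any subset $D\subseteq D'$ of size $d$ satisfies the same bound. ∎

### B Proof for Proposition 1

We use two published facts about the smallest singular value $\sigma_{\min}$.

* If $G$ is a $d\times d$ matrix of independent standard complex Gaussians, normalized by $\mathbb E|G_{kl}|^2=1$, then $d\,\sigma_{\min}(G)^2$ is exponentially distributed with mean one [16].
* If $A$ is a $d\times m$ matrix of independent standard real Gaussians with $m\le d$, then $\sigma_{\min}(A)\ge\sqrt d-\sqrt m-s$ with probability at least $1-e^{-s^2/2}$ for every $s>0$ [17, Theorem II.13].

Let $P_j$ project onto the support of $\rho_j$. These supports are independent and uniformly distributed. We may therefore realize them as the column spaces of the blocks of a complex Gaussian matrix $G=[G_1\cdots G_t]$, where $G_j$ has $r_j$ columns.

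Write $G_j=(A_j+\mathrm iA_j')/\sqrt2$ with real Gaussian matrices $A_j,A_j'$. Then $G_j$ is the product of $[A_j\;A_j']$ with an isometry, so $\sigma_{\min}(G_j)\ge\sigma_{\min}([A_j\;A_j'])$. We apply the second fact with $m=2r_j\le d/4$ and $s=\sqrt d/4$. With probability at least $1-de^{-d/32}$, all blocks satisfy $\sigma_{\min}(G_j)^2\ge d/16$. In this case,

$$
\sum_jP_j\le\frac{16}d\sum_jG_jG_j^\dagger=\frac{16}d\,GG^\dagger .
$$

By the first fact, $\sigma_{\min}(G)^2\le1/(\delta d)$ except with probability at most $\delta$. When both events hold,

$$
\mu:=\lambda_{\min}\Big(\sum_jP_j\Big)\le\frac{16}{\delta d^2}.
$$

Let $|y\rangle$ be a unit eigenvector for $\mu$, chosen as a function of the $P_j$. Given the $P_j$, the Schmidt basis of each sample is uniformly distributed within its support. The conditional expectation of $\rho_j$ is therefore $P_j/r_j$. Since $p_j=r_j/d$, the conditional expectation of $d\,\langle y|\overline\rho|y\rangle$ is $\mu$. By Markov's inequality, $d\,\lambda_{\min}(\overline\rho)\le\mu/\delta$ except with probability at most $\delta$.

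Altogether, $d\,\lambda_{\min}(\overline\rho)\le16/(\delta d)^2$ with probability at least $1-2\delta-de^{-d/32}$. Inserting this into Eq. (7) proves the proposition. ∎
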